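# Nonlinear Locally Recoverable Codes Can Have Larger Capacity Than Linear Ones

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mazumdar showed that linear codes achieve the erasure-channel capacity of binary locally recoverable codes (LRCs) that repair one local erasure. We show that this can fail for two local erasures. For locality $r=2^m-3$, we find the exact capacity of binary linear LRCs at every erasure probability. For $m\ge4$, we construct nonlinear LRCs that exceed it at every erasure probability $0<p<1$. As $m\to\infty$, they reduce the gap to Shannon capacity by a factor of at least $2\ln2-o(1)$. For $p\ge24/25$, a converse for all codes shows that this factor is optimal. For the same localities, we obtain the asymptotic gap, including its constant, on every binary-input symmetric channel of $\chi^2$-capacity at most $1/25$. Finally, as the channel capacity tends to zero, we exhibit locality parameters for which requiring linearity, or requiring disjoint repair groups, increases the gap by an unbounded factor.

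## 1 Introduction

In a locally recoverable code, a lost coordinate can be rebuilt from a few others [3, 4]. We use the version of this notion that tolerates several local erasures [5]. All our codes are binary.

**Definition 1.** A code $\mathcal C\subseteq\mathbb F_2^n$ is an LRC with *$(\rho,r)$ locality* if every $i\in[n]$ belongs to a *repair group* $R_i\subseteq[n]$ of size at most $r+\rho-1$ such that distinct words of the restriction $\mathcal C_{R_i}$ are at distance at least $\rho$.

Most work on these codes concerns minimum distance; see [6] and its references. Their performance on random channels was studied by Mazumdar, Chandar and Wornell [2], by Mazumdar [1], and, under majority-logic decoding, in [7].

Let $\mathsf{Cap}(W,r,\rho)$ be the supremum of the rates at which such codes achieve vanishing error probability on a channel $W$. Put
$$\mathrm{Gap}(W,r,\rho)=\mathsf{Cap}(W)-\mathsf{Cap}(W,r,\rho).$$
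The superscript "lin" restricts attention to linear codes. The superscript "dis" restricts attention to codes, linear or not, whose repair groups partition $[n]$.

For $\rho=2$, Mazumdar [1] found the capacity on the binary erasure channel (BEC) and proved that linear codes achieve it. For $\rho\ge3$, his achievability bounds place a linear local code on disjoint groups. On the BEC, the resulting rate is expressed through the rank polynomial of that code. His main example is the Hamming code, with $\rho=3$ and $r=2^m-3$. On BEC($p$), it gives a gap of about $(1-p)^{(r+3)/2}$, while his converse gives $(1-p)^{r+o(r)}$. We know of no published improvement to either bound.

In this paper we ask how far that construction can be improved. The answers are stated in terms of the $\chi^2$-capacity $\eta$ of the channel. It equals $1-p$ for BEC($p$) and $(1-2p)^2$ for the binary symmetric channel BSC($p$). Throughout,
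$$\gamma=\frac1{2\ln2}=0.721\ldots$$

**Table 1.** The gap to capacity. Repair groups may overlap arbitrarily. The polynomial $G_m$ is given in Theorem 1.

| Parameters | Channel | Linear codes | All codes |
|---|---|---|---|
| $\rho=3$, $r=2^m-3$, $m\ge4$ | BEC, $0<\eta<1$ | exactly $G_m(\eta)$ | less than $G_m(\eta)$ |
| the same, $m\to\infty$ | BEC, $0<\eta<1$ | $\sim\eta^{(r+3)/2}$ | at most $(\gamma+o(1))\eta^{(r+3)/2}$ |
| the same, $m\to\infty$ | symmetric, $0<\eta\le\frac1{25}$ | | $\sim\gamma\,\eta^{(r+3)/2}$ |
| $\rho=6$, $r=7$ | symmetric, $\eta\to0$ | $\Theta(\eta^3)$ | $\Theta(\eta^4)$ |

Thus the Hamming bound of [1] on the BEC is exactly the linear capacity, and nonlinear codes exceed it. The last row is an instance of Theorem 4. That theorem shows that, for $r=\rho+1$, the gap is $\Theta(\eta^4)$ precisely when a Hadamard matrix of order $2\rho$ exists. It also shows that for $r=\rho=3$, overlapping groups reduce the gap from $\Theta(\eta^2)$ to $\Theta(\eta^3)$.

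Nonlinearity helps for the following reason. After erasures, a coordinate of a linear code is either determined by the surviving coordinates or uniform. In a Vasil'ev code [12], the same mean-square bias can be spread over many erasure patterns, and this costs less entropy. Nonlinear codes were already known to beat linear ones on the BEC in error probability at finite length [8]. The separation here is in capacity.

The linear converse uses the area theorem [9] and a compression of the kind used in additive combinatorics [11]. The average ranks and extrinsic information functions of Hamming codes are known [9, 10]. What we need, and prove, is that these codes are extremal coordinate by coordinate. The general converse starts from a spectral argument in the spirit of Friedman [13]. Its main difficulty is that a few highly redundant coordinates may lie in very many repair groups. We handle these by conditioning on them in a minimal counterexample.

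Section 2 collects preliminaries. Section 3 treats the BEC, Section 4 general symmetric channels, and Section 5 channels of vanishing capacity.

## 2 Some Information Theoretic Concepts

When taking expectations, we identify bits with signs. A binary-input symmetric discrete memoryless channel $W$ is equivalent to a channel $X\mapsto(\Lambda,XZ)$. Here $(\Lambda,Z)\in[0,1]\times\{\pm1\}$ is independent of $X$, and $\mathbb E[Z\mid\Lambda]=\Lambda$. Its *$\chi^2$-capacity* is $\eta=\mathbb E\Lambda^2$. A BSC has constant $\Lambda$, which we call its *correlation*.

With $h$ the binary entropy function, let
$$\varphi(x)=1-h\Big(\frac{1-x}2\Big)=\frac1{\ln2}\sum_{j\ge1}\frac{x^{2j}}{2j(2j-1)}.$$
The coefficients are positive, sum to one, and begin with $\gamma$. Hence, for $|x|\le1$,
$$\varphi(x)\le\gamma x^2+x^4,\qquad \varphi(x)\le x^2, \tag{1}$$
and the second inequality is strict for $0<|x|<1$.

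For a random input $X$ of length $n$ with output $Y$, define the *loss*
$$L_W(X)=n\,\mathsf{Cap}(W)-I(X;Y).$$

**Proposition 1.** $\mathrm{Gap}(W,r,\rho)$ is the infimum of $L_W(X)/n$ over all $n$ and all $X$ supported on an LRC of length $n$ with $(\rho,r)$ locality. The same holds for $\mathrm{Gap}^{\rm dis}$ with disjoint groups, and for $\mathrm{Gap}^{\rm lin}$ with $X$ uniform on a linear LRC.

*Proof.* The converse is Fano's inequality. For achievability, use a random code whose words consist of independent blocks distributed as $X$. It is a subcode of a product of LRCs, so it has the required locality.

If $X$ is uniform on a linear code, use a random affine map into the product instead. Its codewords are pairwise independent, which suffices for the random coding theorem [15, §6.2]. By channel symmetry, the affine code and its linear translate have the same error probability. ∎

Write $\sim i$ for all coordinates other than $i$, and let $\xi_i=\mathbb E[X_i\mid Y_{\sim i}]$. The chain rule gives
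$$L(X)=L(X_{\sim i})+\mathbb E\,\varphi(\Lambda_i\xi_i). \tag{2}$$
This remains valid when the coordinates use different channels. In particular, deleting coordinates cannot increase the loss. It also yields the following known comparison; see [14].

**Proposition 2.** Among symmetric channels with a given $\eta$, the loss of any $X$ is smallest on the BSC and largest on the BEC.

*Proof.* Replace the channels one coordinate at a time. Apply (2), the series for $\varphi$, and $\eta^j\le\mathbb E\Lambda^{2j}\le\eta$. ∎

We also need Fourier notation. The *density* of $X\in\{\pm1\}^k$ is $f(x)=2^k\Pr(X=x)$, and $\hat f(T)=\mathbb E\prod_{j\in T}X_j$. Inner products of functions, and the norm $\|\cdot\|$, refer to the uniform probability measure.

The BSC of correlation $s$ acts by the operator $N_s$, which multiplies $\hat f(T)$ by $s^{|T|}$. Let $A$ be the operator that averages over Hamming balls of radius one. It multiplies $\hat f(T)$ by $1-2|T|/(k+1)$.

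## 3 LRC Capacity of the Binary Erasure Channel

In this section $0<p<1$, $\eta=1-p$, and $r=2^m-3$ with $m\ge2$. We write $\binom mj_2$ for the Gaussian binomial coefficient.

**Theorem 1.** We have $\mathsf{Cap}^{\rm lin}(\mathrm{BEC}(p),r,3)=1-p-G_m(\eta)$, where
$$G_m(\eta)=\frac1{2^m-1}\sum_{j=1}^m\binom mj_2\,\eta^{2^m-2^{m-j}}\prod_{i=1}^{j-1}(1-2^i).$$
For fixed $p$ and $m\to\infty$, $G_m(\eta)=(1+o(1))\eta^{(r+3)/2}$.

**Theorem 2.**

(a) If $m\ge4$, then $\mathsf{Cap}(\mathrm{BEC}(p),r,3)>\mathsf{Cap}^{\rm lin}(\mathrm{BEC}(p),r,3)$.

(b) There is a finite $c(\eta)$, independent of $m$, such that
$$\mathrm{Gap}(\mathrm{BEC}(p),r,3)\le\Big(\gamma+\frac{c(\eta)}r\Big)\eta^{(r+3)/2}.$$

For $X$ uniform on a code $\mathcal C$, write $L_{\mathcal C}(\eta)$ for the loss. It equals $\mathbb E[|S|-H(X_S)]$, where $S$ is the set of unerased coordinates. If $\mathcal C$ is linear, this is the expected dimension of the space of dual words supported in $S$.

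### 3.1 Converse Bound for Linear Codes: Proof of Theorem 1

Fix $z>0$. For a set $V$ of nonzero binary vectors, let
$$\Psi(V)=\sum_{E\subseteq V}z^{|E|}2^{\operatorname{rank}E}.$$
This is the rank polynomial of $V$ evaluated at $(z,2)$. Put $\ell_0=2^{m-1}-1$ and $\Psi_0=\Psi(\mathbb F_2^{m-1}\setminus\{0\})$.

**Lemma 1.** For every such $V$,
$$\Psi(V)\ge\Psi_0\big(1+2z(|V|-\ell_0)\big).$$

*Proof.* Identify vectors with integers through binary expansion, and let $V_\ell=\{1,\dots,\ell\}$. We first show that $V_\ell$ minimizes $\Psi$ among sets of size $\ell$.

If $V\ne V_\ell$, choose $x\in V$ and $y\notin V$ with $0<y<x$. Let $v=x\oplus y$. Let $\epsilon(w)$ be the bit of $w$ in the leading position of $v$, and put $\pi(w)=w\oplus\epsilon(w)v$. Call $w\in V$ *single* if $w\ne v$ and $w\oplus v\notin V$. Replace every single $w$ by $\pi(w)$. This produces $\ell$ distinct nonzero vectors with a smaller integer sum, because $x$ is replaced by $y$.

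We check that $\Psi$ does not increase. If $E$ contains $v$ or a pair $\{w,w\oplus v\}$, its span contains $v$ and is unchanged.

On every other $E$ the map $\pi$ is injective. Group these sets according to $\pi(E)$. Within a group, $E$ is specified by freely choosing the bits $\epsilon(w)$ of its nonsingle elements. Its rank equals that of $\pi(E)$ if the bits $(\epsilon(w))_{w\in E}$ satisfy all linear relations among the vectors $\pi(w)$. Otherwise its rank is larger by one.

The lower rank therefore occurs on the solution set of a linear system in the free bits. The replacement preserves the matrix of this system and makes its right-hand side zero. This cannot reduce the number of solutions, so $\Psi$ does not increase. Repeating the operation leads to $V_\ell$.

Finally,
$$\Psi(V_\ell)-\Psi(V_{\ell-1})=z\sum_{E\subseteq V_{\ell-1}}z^{|E|}2^{\operatorname{rank}(E\cup\{\ell\})}.$$
For $\ell\le\ell_0$ this is at most $2z\Psi_0$. For $\ell>\ell_0$, the terms with $E\subseteq V_{\ell_0}$ already sum to $2z\Psi_0$. The lemma follows. ∎

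**Lemma 2.** Consider a coordinate $i$ of a linear code of length at most $2^m-1$ and distance at least three. Reveal each other coordinate independently with probability $t\in(0,1)$. The probability that they determine coordinate $i$ is at least its value for the Hamming code of length $2^m-1$.

*Proof.* The columns of a parity-check matrix are distinct and nonzero. Let $b$ be column $i$, let $V$ be the set of other columns, and let $E\subseteq V$ be the unrevealed ones. Coordinate $i$ is determined exactly when $b\notin\operatorname{span}E$.

Enlarging the ambient space and adding new independent vectors to $V$ does not affect this event. We may therefore assume $|V|=2\ell_0$.

Let $u$ be uniform among the vectors with $u\cdot b=1$. Then $\Pr(E\subseteq u^\perp)$ is zero if $b\in\operatorname{span}E$, and is $2^{-\operatorname{rank}E}$ otherwise. With $z=(1-t)/t$, it follows that
$$\Pr(b\notin\operatorname{span}E)=t^{2\ell_0}\,\mathbb E_u\Psi(V\cap u^\perp).$$
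Every $w\in V$ is linearly independent of $b$, so $\mathbb E_u|V\cap u^\perp|=\ell_0$. Lemma 1 gives the lower bound $t^{2\ell_0}\Psi_0$.

For the Hamming code, $V\cap u^\perp$ is always a hyperplane of $\mathbb F_2^m$ with zero removed. Thus equality holds. ∎

*Proof of Theorem 1.* Give each coordinate its own probability $t_i$ of being received. For a linear code $\xi_i\in\{0,\pm1\}$. By (2), $\partial L/\partial t_i$ is then the probability that the other received coordinates determine $X_i$. Integrating along the diagonal gives the area formula
$$L_{\mathcal C}(\eta)=\sum_i\int_0^\eta\Pr\nolimits_t(Y_{\sim i}\text{ determines }X_i)\,dt.$$
Apply Lemma 2 inside each $R_i$. It shows that the Hamming code has the smallest loss per coordinate among all linear LRCs with these parameters. By Proposition 1, it remains to compute that loss.

Let $d$ be the dimension of the space of simplex codewords supported in $S$. Differentiating the standard identity $x^d=\sum_j\binom dj_2\prod_{i=0}^{j-1}(x-2^i)$ at $x=1$ gives
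$$d=\sum_{j\ge1}\binom dj_2\prod_{i=1}^{j-1}(1-2^i).$$
Each $j$-dimensional subcode of the simplex code has support of size $2^m-2^{m-j}$. Thus $\mathbb E\binom dj_2=\binom mj_2\eta^{2^m-2^{m-j}}$, which proves the formula.

Finally, $\binom d1_2-\binom d2_2\le d\le\binom d1_2$. Hence
$$G_m(\eta)=\eta^{2^{m-1}}\big(1-O(2^m\eta^{2^{m-2}})\big).\qquad∎$$

**Example.** For $r=5$ the linear gap is $\eta^4-\eta^6+\frac37\eta^7$. At $p=1/2$ this is about $0.0502$. The converse of [1] gives about $0.0424$.

### 3.2 Achievability: Proof of Theorem 2

Let $\mathcal B$ be a perfect single-error-correcting code of length $k$, and let $\psi:\mathcal B\to\mathbb F_2$ be arbitrary. Vasil'ev [12] showed that
$$\mathcal V=\Big\{\Big(x,\ x+c,\ \psi(c)+\sum_jx_j\Big):x\in\mathbb F_2^k,\ c\in\mathcal B\Big\}$$
is a perfect single-error-correcting code of length $2k+1$. If $\mathcal B$ is a Hamming code and $\psi=0$, then $\mathcal V$ is a Hamming code.

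Choose $I\subseteq[k]$ by including each element independently with probability $\eta$. Then choose $y\in\mathbb F_2^I$ and $J\subseteq[k]\setminus I$ uniformly and independently. Define
$$\mathcal L=\{c\in\mathcal B:c_I=y\},\qquad M=\frac1{|\mathcal L|}\sum_{c\in\mathcal L}(-1)^{\psi(c)+\sum_{j\in J}c_j},$$
with $M=0$ if $\mathcal L$ is empty.

**Lemma 3.** We have
$$L_{\mathcal V}(\eta)=L_{\mathcal B}(\eta^2)+(k+1)\eta^{k+1}\,\mathbb E\big[|\mathcal L|\varphi(M)\big].$$
Moreover, $\mathbb E_JM^2=1/|\mathcal L|$ whenever $\mathcal L\neq\emptyset$.

*Proof.* Group the first $2k$ coordinates into the pairs $(x_j,x_j+c_j)$. A fully received pair reveals $c_j$ and an independent uniform bit. A half-received pair reveals only an independent uniform bit. These coordinates therefore have loss $L_{\mathcal B}(\eta^2)$.

By (2), the last coordinate adds $\eta\,\mathbb E\varphi(\xi)$, where $\xi$ is its conditional mean. If some pair is entirely erased, then $\xi=0$.

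Otherwise, let $I$ index the fully received pairs, let $y=c_I$, and let $J$ index the pairs of which only the second symbol is received. The posterior of $c$ is uniform on $\mathcal L$, so $|\xi|=|M|$. The set $J$ is uniform, and a given $(I,y)$ occurs with probability
$$\eta^{2|I|}\big(2\eta(1-\eta)\big)^{k-|I|}\frac{(k+1)|\mathcal L|}{2^k}=(k+1)\eta^k|\mathcal L|\cdot\eta^{|I|}(1-\eta)^{k-|I|}2^{-|I|}.$$
This proves the first claim.

Distinct words of $\mathcal L$ differ outside $I$. Averaging over $J$ therefore removes the cross terms of $M^2$, which proves the second. ∎

*Proof of Theorem 2(a).* Let $\mathcal B$ be the Hamming code of length $k=2^{m-1}-1\ge7$. By (1) and Lemma 3, every nonempty list satisfies $\mathbb E_J[|\mathcal L|\varphi(M)]\le1$. For $\psi=0$ equality always holds, since $M\in\{0,\pm1\}$.

Now let $\psi$ be the indicator of one codeword. The event $I=J=\emptyset$ has positive probability, and on it $M=1-2/|\mathcal B|\in(0,1)$. The loss is therefore strictly smaller than that of the Hamming code. Apply Proposition 1 and Theorem 1. ∎

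*Proof of Theorem 2(b).* Let $\mathcal B$ be any perfect code as above, and choose $\psi$ uniformly at random. For a nonempty list, $\mathbb E_\psi M^4\le3/|\mathcal L|^2$. By (1),
$$\mathbb E\big[|\mathcal L|\varphi(M)\big]\le\gamma+3\,\mathbb E\big[|\mathcal L|^{-1};\ \mathcal L\ne\emptyset\big].$$

Let $f$ be the density of a uniform word of $\mathcal B$. Perfection gives $Af=1$ and $\|f\|^2=k+1$. Hence the nonconstant Fourier coefficients of $f$ lie at level $(k+1)/2$, and their squares sum to $k$. The marginal density $f_I$ thus satisfies
$$\mathbb E(f_I(y)-1)^2=k\eta^{(k+1)/2},\qquad |\mathcal L|=\frac{2^{k-|I|}}{k+1}f_I(y).$$
Put $q=(1+\eta)/2\ge\sqrt\eta$. Bounding the probability of $f_I(y)<1/2$ by Chebyshev's inequality, we get
$$\mathbb E\big[|\mathcal L|^{-1};\ \mathcal L\ne\emptyset\big]\le4k\eta^{(k+1)/2}+2(k+1)q^k\le6(k+1)q^k.$$

Start from the length-one code $\mathcal B_1=\{0\}$. Obtain $\mathcal B_{j+1}$ from $\mathcal B_j$ using a fresh random $\psi$. When Lemma 3 is unrolled for $\mathcal B_m$, this step is evaluated at the parameter $\eta^{2^{m-j-1}}\le\eta$. Therefore
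$$\mathbb E L_{\mathcal B_m}(\eta)\le\eta^{2^{m-1}}\Big(1+\sum_{j=1}^{m-1}2^j\big(\gamma+18\cdot2^jq^{2^j-1}\big)\Big)=\eta^{2^{m-1}}\big(\gamma(2^m-1)+O_\eta(1)\big).$$
Some realization satisfies this bound. Proposition 1 completes the proof. ∎

## 4 General Binary Input-Symmetric Channels

We now show that the constant $\gamma$ is optimal on sufficiently noisy channels. The converse allows nonlinear codes and arbitrary overlaps.

**Theorem 3.** Let $W$ be a binary-input symmetric channel with $0<\eta\le1/25$. For every $r\ge1$,
$$\mathrm{Gap}(W,r,3)\ge\frac{r+3}{r+5002}\cdot\frac{\eta^{(r+3)/2}}{2\ln2}.$$
Consequently, along $r=2^m-3$,
$$\mathrm{Gap}(W,r,3)=\big(1+O(1/r)\big)\frac{\eta^{(r+3)/2}}{2\ln2}.$$

The second statement follows from the first, Theorem 2(b), and Propositions 1 and 2. We have not optimized the constant 5002.

**Example.** On BEC($p$) with $24/25\le p<1$, the ratio of the linear gap to the unrestricted gap tends to $2\ln2$ along $r=2^m-3$. On BSC($p$), a second-order expansion of the Hamming bound of [1] gives a gap asymptotic to $\gamma(1-2p)^{r+3}$. For $0.4\le p<0.5$, that bound is therefore asymptotically optimal among all codes.

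### 4.1 A Bound for One Coordinate

By Proposition 2, it suffices to treat the BSC of correlation $\lambda=\sqrt\eta$. Let $D(X)=L(X)\ln2$ be its loss in nats. Write $\xi_i(s)$ for the conditional mean when all coordinates have correlation $s$.

Differentiate (2) with respect to the correlation of coordinate $i$, use $x\varphi'(sx)\ge sx^2/\ln2$, and integrate along the diagonal. This gives
$$D(X)\ge\sum_ia_i,\qquad a_i:=\int_0^\lambda s\,\mathbb E\xi_i(s)^2\,ds. \tag{3}$$

For a set $K\not\ni i$, let $P$ be the density of $X_K$, and let $\mu(x)=P(x)\,\mathbb E[X_i\mid X_K=x]$. Cauchy–Schwarz, applied to $\mathbb E[X_ig(Y_K)]=\mathbb E[\xi_ig(Y_K)]$, gives
$$\mathbb E\xi_i(s)^2\ge\frac{\langle N_s\mu,g\rangle^2}{\langle N_sP,g^2\rangle} \tag{4}$$
for every nonzero function $g$. Both (3) and (4) hold for all $\lambda<1$. In the rest of this section, $\lambda\le1/5$.

List $R_i\setminus\{i\}$ as $j_1,j_2,\dots$, with $a_{j_1}\ge a_{j_2}\ge\cdots$. Call $i$ *good* if $a_{j_\ell}<4^{-\ell}$ for every index $\ell\ge26$ in this list. Otherwise call it *bad*.

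**Lemma 4.** If $i$ is good and $|R_i|=k$, then
$$a_i\ge\frac{k+1}{k+1601}\cdot\frac{\lambda^{k+1}}2.$$

*Proof.* Let $f$ be the density of $X_{R_i}$.

*Step 1: bounding the Fourier coefficients.* Put $K_\ell=\{j_1,\dots,j_\ell\}$, truncated at the end of the list, and
$$w_\ell=\sum_{j_\ell\in T\subseteq K_\ell}\lambda^{|T|}|\hat f(T)|.$$
Since $|\hat f(T)|\le1$, we have $1+\sum_{\ell\le25}w_\ell\le1.2^{25}<96$.

Let $\ell\ge26$, and suppose that $1+w_1+\dots+w_{\ell-1}\le100$. Then the output density on $K_{\ell-1}$ is at most 100 for every $s\le\lambda$. Apply (4) to the coordinate $j_\ell$ and the set $K_{\ell-1}$, with $g=N_s\mu$. Integration and Cauchy–Schwarz give
$$a_{j_\ell}\ge\frac1{100}\sum_{j_\ell\in T\subseteq K_\ell}\frac{\lambda^{2|T|}\hat f(T)^2}{2|T|}\ge\frac{w_\ell^2}{100\,\ell\,2^\ell}.$$
Hence $w_\ell\le10\sqrt\ell\,2^{-\ell/2}$. These bounds sum to less than $0.1$ over $\ell\ge26$, so the supposition holds for all $\ell$ by induction. Also $\sum_{\ell\ge26}\ell w_\ell<1$ and $25\lambda(1+\lambda)^{24}<398$. With $K=R_i\setminus\{i\}$, we conclude that
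$$\sum_{\ell\ge26}w_\ell<0.1,\qquad\sum_{T\subseteq K}|T|\lambda^{|T|}|\hat f(T)|<400. \tag{5}$$

*Step 2: choosing the test function.* Now apply (4) to $i$ and $K$, with $g=\mu$. The support of $\mu$ contains no two adjacent points. In Fourier terms,
$$\sum_T\hat\mu(T)^2(k-1-2|T|)=0.$$
Jensen's inequality gives $\langle N_s\mu,\mu\rangle\ge s^{(k-1)/2}\|\mu\|^2$.

Since $X_K$ determines $X_i$, the average of $f^2$ over $x_i$ equals $2\mu^2$. Put $v=N_sP-1$, viewed as a function on $\{\pm1\}^{R_i}$. Then (4) becomes
$$\mathbb E\xi_i(s)^2\ge\frac{s^{k-1}}2\cdot\frac{\|f\|^4}{\langle f^2,1+v\rangle}. \tag{6}$$

*Step 3: bounding the denominator.* Put $F=Af=1+u$, so that $\|F\|^2=1+\|u\|^2$. A ball of radius one contains at most one point of the support of $f$. Therefore
$$A(f^2)=(k+1)F^2,\qquad\|f\|^2=(k+1)\|F\|^2. \tag{7}$$

The Fourier coefficients of $Av$ are $s^{|T|}\hat u(T)$ for nonempty $T\subseteq K$, and zero otherwise. Thus $\langle u,Av\rangle\le\lambda\|u\|^2$. Applying Cauchy–Schwarz to the subsets of $K_{25}$, and (5) to the other subsets, gives
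$$\|Av\|_\infty\le\|u\|\sqrt{(1+\lambda^2)^{25}-1}+0.1\le\sqrt2\,\|u\|+0.1.$$
Consequently,
$$\langle F^2,Av\rangle=2\langle u,Av\rangle+\langle u^2,Av\rangle\le\|u\|^2\big(\tfrac12+\sqrt2\,\|u\|\big)\le\|u\|^2\|F\|^2.$$

Next, $0\le1-(1-2|T|/(k+1))^2\le4|T|/(k+1)$. So (5) gives $\|v-A^2v\|_\infty\le\varepsilon$, where $\varepsilon=1600/(k+1)$. Using (7) and the self-adjointness of $A$,
$$\begin{aligned}
\langle f^2,1+v\rangle&\le(1+\varepsilon)\|f\|^2+(k+1)\langle F^2,Av\rangle\\
&\le(k+1)(1+\varepsilon)\|F\|^4=\frac{1+\varepsilon}{k+1}\|f\|^4.
\end{aligned}$$
Substituting in (6) and integrating gives $a_i\ge\lambda^{k+1}/(2(1+\varepsilon))$. ∎

### 4.2 Converse Bound: Proof of Theorem 3

For integers $k\ge0$, define
$$\beta(k)=\frac{k+1}{k+5000}\cdot\frac{\lambda^{k+1}}2.$$
Then $\beta(k)\le0.1$, and
$$\frac{\beta(k-\ell)}{\beta(k)}\ge\frac{5^\ell}{\ell+1}\qquad(0\le\ell\le k). \tag{8}$$
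In particular, $\beta$ is decreasing.

We prove the following claim. Suppose that each $i$ lies in a set $R_i$ of size $k_i$, and that the support of $X_{R_i}$ has distance at least three. Then
$$D(X)\ge\sum_i\beta(k_i). \tag{9}$$
Since $k_i\le r+2$ in an LRC, the theorem follows from (9) and Propositions 1 and 2.

Take a counterexample to (9) with the fewest coordinates.

*Step 1: no set of coordinates is used too heavily.* Let $B\subseteq[n]$ be nonempty, and put $b_i=|R_i\cap B|$. Conditioned on any value of $X_B$, the remaining coordinates satisfy the hypothesis with groups $R_i\setminus B$. Their average conditional loss is
$$D(X_{B^c})+I(X_B;Y_{B^c})\ln2\le D(X)+|B|\ln2.$$
By minimality,
$$\sum_{i\notin B}\beta(k_i-b_i)\le\sum_i\beta(k_i)+|B|\ln2.$$
Adding the terms with $i\in B$, each at most $0.1$, gives
$$\sum_i\big(\beta(k_i-b_i)-\beta(k_i)\big)\le|B|.$$
All the summands are nonnegative. By (8), for every $\ell\ge26$,
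$$\sum_{i:\,|R_i\cap B|\ge\ell}\beta(k_i)\le2(\ell+1)5^{-\ell}|B|. \tag{10}$$
This is also true for empty $B$.

*Step 2: charging the bad coordinates.* Let $B_\ell=\{j:a_j\ge4^{-\ell}\}$. If $i$ is bad, then $|R_i\cap B_\ell|\ge\ell$ for some $\ell\ge26$. Summing (10) over these sets gives
$$\sum_{i\text{ bad}}\beta(k_i)\le\sum_j\kappa_j,\qquad\kappa_j:=\sum_{\ell\ge26:\ j\in B_\ell}2(\ell+1)5^{-\ell}.$$
If $a_j=0$, then $\kappa_j=0$. Otherwise let $\ell_j$ be the first index in the sum defining $\kappa_j$. Then
$$\kappa_j\le3(\ell_j+1)5^{-\ell_j}\le3(\ell_j+1)(4/5)^{\ell_j}a_j\le\frac{8a_j}{\ell_j}\le\frac{a_j}2.$$

*Step 3: good coordinates can pay the charge.* Let $j$ be good, and write $k=k_j$. If $a_j\ge\lambda^{k+1}$, then $a_j-\kappa_j\ge\lambda^{k+1}/2\ge\beta(k)$.

Otherwise $4^{-\ell_j}\le a_j<5^{-k-1}$. Thus $\ell_j\ge\max(k,26)\ge(k+26)/2$, and Lemma 4 gives
$$a_j-\kappa_j\ge\frac{k+10}{k+26}\cdot\frac{k+1}{k+1601}\cdot\frac{\lambda^{k+1}}2\ge\beta(k).$$

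Combining these estimates with (3), we obtain
$$D(X)\ge\sum_ja_j\ge\sum_{j\text{ good}}\beta(k_j)+\sum_j\kappa_j\ge\sum_j\beta(k_j).$$
This contradicts the choice of $X$. ∎

## 5 LRC Capacity of Very Noisy Channels

When the locality is fixed and $\eta\to0$, linearity and disjointness can each cost more than a constant factor.

**Theorem 4.** Fix $\rho\ge2$, and let $W$ range over binary-input symmetric channels with $\eta\to0$. The following hold, with implied constants depending only on $\rho$.

(a) $\mathrm{Gap}(W,\rho+1,\rho)$ is $\Theta(\eta^4)$ if a Hadamard matrix of order $2\rho$ exists, and $\Theta(\eta^3)$ otherwise.

(b) $\mathrm{Gap}^{\rm lin}(W,\rho+1,\rho)$ is $\Theta(\eta^4)$ if $\rho$ is a power of two, and $\Theta(\eta^3)$ otherwise.

(c) $\mathrm{Gap}(W,\rho,\rho)$ and $\mathrm{Gap}^{\rm lin}(W,\rho,\rho)$ are both $\Theta(\eta^3)$.

(d) $\mathrm{Gap}^{\rm dis}(W,\rho,\rho)$ is $\Theta(\eta^3)$ if a Hadamard matrix of order $2\rho$ exists, and $\Theta(\eta^2)$ otherwise.

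**Example.** A Hadamard matrix of order 12 exists. Hence, at $\rho=6$ and $r=7$, linearity increases the gap by a factor $\Theta(1/\eta)$. No Hadamard matrix of order $2\rho$ exists for odd $\rho\ge3$. For all such $\rho$, disjointness increases the gap at $r=\rho$ by a factor $\Theta(1/\eta)$.

### 5.1 Converse Bounds for Theorem 4

Part (ii) of the next lemma is the familiar equality case of the Plotkin bound [16, Ch. 2], stated for distributions. Part (i) constrains only the correlations involving one coordinate, which makes it applicable to overlapping groups.

**Lemma 5.** Let $X\in\{\pm1\}^k$ have density $f$ and support of distance at least $\rho$.

(i) Suppose that $k\le2\rho$ and that, for some coordinate $i$, $\hat f(T)=0$ whenever $i\in T$ and $|T|\le3$. Then $k=2\rho$, the support has $4\rho$ words, and a Hadamard matrix of order $2\rho$ exists. Moreover, $\hat f(T)\ne0$ for some $T\ni i$ of size four.

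(ii) Suppose that $k\le2\rho-1$ and $\hat f(T)=0$ whenever $1\le|T|\le2$. Then a Hadamard matrix of order $2\rho$ exists.

*Proof.* (i) The bit $X_i$ is uniform, so $N:=k-1\ge\rho-1\ge1$. Let $U$ and $V$ be independent, with the laws of $X_{\sim i}$ given $X_i=1$ and $X_i=-1$, respectively. They have the same mean $b$ and the same second-moment matrix $\Sigma$. Thus $Z=U\cdot V$ satisfies
$$\mathbb EZ=b\cdot b\ge0,\qquad\mathbb EZ^2=\sum_{j,l}\Sigma_{jl}^2\ge N,\qquad-N\le Z\le N-2(\rho-1).$$
If $k<2\rho$, then $Z\le0$, which contradicts the first two relations. Hence $N=2\rho-1$, and
$$0\le\mathbb E(Z+N)(1-Z)=N-(N-1)\mathbb EZ-\mathbb EZ^2\le0.$$
It follows that $b=0$ and $Z\in\{-N,1\}$.

For each value $v$ of $V$, the identity $\mathbb E[U\cdot v]=0$ forces $\Pr(U=-v)=1/(N+1)$. The same holds with $U$ and $V$ exchanged. So $U$ and $-V$ are uniform on the same $2\rho$ vectors, whose pairwise inner products are $-1$. Appending a 1 to each gives a Hadamard matrix.

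For an independent copy $U'$ of $U$, we have $\mathbb E(U\cdot U')^3=(N^3-N)/(N+1)>0$. Thus some third moment of $U$ is nonzero. Its three indices are distinct because $b=0$. Since $V$ has the law of $-U$, adjoining $i$ to these indices gives the required $T$.

(ii) Distinct words have inner product at most $k-2\rho\le-1$. Let $x$ have probability $\pi>0$, and put $Z=x\cdot X$. Then
$$1=\mathbb E(Z+1)\le\pi(k+1),\qquad k+1=\mathbb E(Z+1)^2\ge\pi(k+1)^2.$$
Both must be equalities. There are therefore $k+1$ words with pairwise inner products $-1$, and $k=2\rho-1$. Again append a 1 to each. ∎

Apply (4) with $g(y)=\prod_{j\in T\setminus\{i\}}y_j$. This gives
$$a_i\ge\frac{\hat f(T)^2\eta^{|T|}}{2|T|}\qquad\text{for every }T\ni i. \tag{11}$$

The possible laws of a repair group form a compact set, namely a finite union of simplices. For uniform distributions on linear codes, there are finitely many such laws. Suppose that every possible law has, at every coordinate $i$, a nonzero coefficient $\hat f(T)$ with $i\in T$ and $|T|\le d$. By compactness, the largest such coefficient is bounded away from zero in absolute value. Then (3), (11), and Propositions 1 and 2 give a gap of $\Omega(\eta^d)$.

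By Lemma 5(i), this applies with $d=4$ whenever $r\le\rho+1$. It applies with $d=3$ in each of these cases:

- $r=\rho$;
- $r=\rho+1$ and there is no Hadamard matrix of order $2\rho$;
- $r=\rho+1$, the code is linear, and $4\rho$ is not a power of two.

Finally, suppose that $r=\rho$, the groups are disjoint, and there is no Hadamard matrix of order $2\rho$. Lemma 5(ii), compactness and (11) give a coordinate with $a_i=\Omega(\eta^2)$ in each group. There are at least $n/(2\rho-1)$ groups. This proves all the lower bounds.

### 5.2 Achievability for Theorem 4

By Propositions 1 and 2, it suffices to bound the loss on the BEC. If a code has fixed length and every $d-1$ of its coordinates are jointly uniform, then its loss $\mathbb E[|S|-H(X_S)]$ is $O(\eta^d)$. We use three codes of distance $\rho$.

- The repetition code of length $\rho$ has $d=2$.
- The rows of a normalized Hadamard matrix of order $2\rho$, with the constant column deleted, have length $2\rho-1$ and $d=3$.
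- The rows of that matrix together with their negatives have length $2\rho$ and $d=4$. If $\rho$ is a power of two, we may take the first-order Reed–Muller code, which is linear.

It remains to construct, for every $\rho$, a linear LRC with $r=\rho$ and loss $O(\eta^3)$ per coordinate. Such a code also serves for $r=\rho+1$.

Assume $\eta\le1/6$, and put $\delta=\lfloor1/(2\eta)\rfloor$. Regular graphs of any degree at least three and arbitrarily large girth exist [17]. Choose a $\delta$-regular graph on $\nu$ vertices whose girth $g$ satisfies $2^{1-g}\le\eta^2$.

Assign an information bit $x_u$ to each vertex $u$. Store $\rho-1$ copies of each $x_u$, and one copy of $x_u+x_v$ for each edge $uv$. The symbol of an edge and the copies at its two ends form a repair group of size $2\rho-1$. Its nonzero words have weight $\rho$ or $2\rho-2$. These groups cover all coordinates.

Represent the copies of $x_u$ by parallel edges from $u$ to one new vertex. The loss is the expected dimension of the cycle space of the received subgraph. It is therefore at most the expected number of cycles.

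Since $\delta\eta\le1/2$, the cycles through the new vertex contribute at most
$$\nu\rho^2\eta^2\sum_{j\ge0}(\delta\eta)^j\le2\nu\rho^2\eta^2.$$
The other cycles contribute at most $\nu\sum_{j\ge g}(\delta\eta)^j\le\nu\eta^2$. The length is at least $\nu\delta/2\ge\nu/(8\eta)$. Thus the loss per coordinate is $O(\eta^3)$, which completes the proof of Theorem 4. ∎

## 6 Conclusion

For two local erasures and $r=2^m-3$, Hamming local codes attain the linear LRC capacity of the BEC. For $m\ge4$, nonlinear codes do strictly better. On channels with $\eta\le1/25$, the Vasil'ev construction has an asymptotically optimal gap.

We have not determined the unrestricted capacity at a fixed $r\ge13$. Nor do we know whether the constant $1/(2\ln2)$ remains optimal for $\eta>1/25$, although it is achievable for every $\eta<1$. It would also be interesting to find the order of the gap as $\eta\to0$ for general $r$ and $\rho$. By Theorem 4(a), a complete answer would settle the Hadamard conjecture.

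## References

1. A. Mazumdar. Capacity of locally recoverable codes. arXiv:1808.10262.
2. A. Mazumdar, V. Chandar and G. W. Wornell. Update-efficiency and local repairability limits for capacity approaching codes. arXiv:1305.3224.
3. P. Gopalan, C. Huang, H. Simitci and S. Yekhanin. On the locality of codeword symbols. *IEEE Trans. Inf. Theory* 58, 2012.
4. D. S. Papailiopoulos and A. G. Dimakis. Locally repairable codes. arXiv:1206.3804.
5. N. Prakash, G. M. Kamath, V. Lalitha and P. V. Kumar. Optimal linear codes with a local-error-correction property. *Proc. ISIT*, 2012.
6. A. Agarwal, A. Barg, S. Hu, A. Mazumdar and I. Tamo. Combinatorial alphabet-dependent bounds for locally recoverable codes. *IEEE Trans. Inf. Theory* 64, 2018.
7. H. Ly, E. Soljanin and P. Whiting. Majority-logic decoding of binary locally recoverable codes: a probabilistic analysis. arXiv:2601.08765.
8. H.-Y. Lin, S. M. Moser and P.-N. Chen. Weak flip codes and their optimality on the binary erasure channel. arXiv:1711.03310.
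9. A. Ashikhmin, G. Kramer and S. ten Brink. Extrinsic information transfer functions: model and erasure channel properties. *IEEE Trans. Inf. Theory* 50, 2004.
10. T. Helleseth, T. Kløve and V. I. Levenshtein. On the information function of an error-correcting code. *IEEE Trans. Inf. Theory* 43, 1997.
11. C. Even-Zohar. On sums of generating sets in $\mathbb Z_2^n$. *Combin. Probab. Comput.* 21, 2012.
12. Yu. L. Vasil'ev. On nongroup close-packed codes. *Problemy Kibernetiki* 8, 1962.
13. J. Friedman. On the bit extraction problem. *Proc. FOCS*, 1992.
14. H. Roozbehani and Y. Polyanskiy. Low density majority codes and the problem of graceful degradation. arXiv:1911.12263.
15. R. G. Gallager. *Information Theory and Reliable Communication*. Wiley, 1968.
16. F. J. MacWilliams and N. J. A. Sloane. *The Theory of Error-Correcting Codes*. North-Holland, 1977.
17. P. Erdős and H. Sachs. Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl. *Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg* 12, 1963.
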